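# A Chernoff–Savage theorem for Bayesian composite quantile regression with a randomized covariate and many arbitrary controls

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Composite quantile regression is used because it can never be much less efficient than least squares. We show that this guarantee fails when the number of control variables is proportional to the sample size, and that Bayesian integration restores it with no loss of efficiency. We consider the coefficient of one covariate whose deviations from a linear function of the controls are i.i.d., with more than two moments, as in a randomized experiment. The posterior uses flat priors and the geometric mean of asymmetric Laplace densities over a growing grid of probit-spaced quantile levels. Uniformly over all control matrices of rank at most $\kappa n$, $\kappa<1$, and all error vectors outside their span, the marginal posterior is asymptotically normal. Its credible intervals asymptotically have at least nominal coverage and are no longer than the least squares intervals. For i.i.d. errors with more than one moment, the gain over least squares is strict for every such design unless the errors are normal.

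**KEYWORDS** Bernstein–von Mises theorem; composite quantile regression; many controls; relative efficiency

## 1. Introduction

Quantile regression at level $\tau\in(0,1)$ minimizes the check loss $\rho_\tau(z)=z\{\tau-1(z<0)\}$. It resists outliers, but its efficiency relative to least squares (LS) has no positive lower bound. Composite quantile regression (CQR; Koenker 1984; Zou and Yuan 2008) therefore pools $K$ levels with nonnegative weights. With a covariate of interest $x_i$ and a vector of controls $W_i$, it solves

$$\min_{\beta,\gamma,\theta_1,\dots,\theta_K}\ \sum_{j=1}^K w_j\sum_{i=1}^n\rho_{\tau_j}(y_i-\theta_j-x_i\beta-W_i^T\gamma).\tag{1}$$

For equal weights and many equidistant levels, Zou and Yuan (2008) proved that the relative efficiency is at least 70%. Problem (1) is also a rank regression in the sense of Jaeckel (1972). When its scores are the normal scores, the theorem of Chernoff and Savage (1958) raises the bound to 100%, with equality only for normal errors.

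These are low-dimensional results. Tu et al. (2026) develop rank regression in slowly growing dimension. Ghosh et al. (2026) prove an 86.4% bound for a regression-adjusted rank estimator in randomized experiments, under regularity conditions on the residuals. When the dimension is proportional to $n$, classical comparisons can reverse: LS can beat median regression even under Laplace errors (El Karoui et al. 2013; Bean et al. 2013). Lei, Bickel, and El Karoui (2018) obtain asymptotic normality in this regime for fixed designs, under conditions on the design, the loss and the errors.

Bayesian composite quantile regression (BCQR) builds a working likelihood from asymmetric Laplace densities. Huang and Chen (2015) use a mixture of them. Tian, Lian, and Tian (2017) use a composite pseudo-likelihood. Arnroth and Jin (2025) obtained posterior rates for the density when the mixture model is correct. They identified inference on the regression coefficient under more realistic data generating procedures as the most important open question for applications. For a single quantile, the misspecified posterior is consistent (Sriram, Ramamoorthi, and Ghosh 2013), but its intervals need a correction (Yang, Wang, and He 2016).

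This article addresses that question for the product form of the likelihood, whose maximizer is exactly (1). We assume that $x$ is randomized given the controls and the errors. The controls may be arbitrary and proportional in number to $n$, and the errors may be any fixed vector outside their span. For a suitable grid of levels, we prove a Bernstein–von Mises theorem together with the asymptotic ordering

$$\text{sampling variance of the posterior mean}\ \le\ \text{posterior variance}\ \le\ \text{LS variance}.$$

No variance correction or tuned learning rate is involved. For i.i.d. errors with more than one moment, equality throughout characterizes the normal law.

The corresponding statement for the posterior mode is false. With many controls, the efficiency of (1) can be arbitrarily close to zero, both for the levels of Zou and Yuan and for normal scores. The guarantee therefore comes from integrating over the coefficients of the controls.

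The proof compares the posterior with one in which $x$ is left out, and uses log-concavity to control the latter. These ideas come from Shcherbina and Tirozzi (2003), Barbier et al. (2021) and Sáenz and Sur (2026). The last two papers are the closest work on high-dimensional posteriors. They assume Gaussian designs, smooth likelihoods and strongly log-concave priors, and describe the limit by fixed-point equations. For arbitrary controls we use exact identities and inequalities instead. One of these adapts the Gastwirth and Wolff (1968) approach to the Chernoff–Savage bound.

Section 2 gives the model and assumptions. Section 3 treats fixed errors. Section 4 treats independent errors and the posterior mode. Section 5 discusses limitations, and the Supplemental contains the proofs.

## 2. Preliminaries

We observe $y,x\in\mathbb R^n$ and an $n\times(p-1)$ matrix $W$, where

$$y=\alpha_0\mathbf 1+\beta_0x+W\gamma_0+\varepsilon .$$

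Let $V$ be the span of $\mathbf 1$ and the columns of $W$. Let $H$ be the orthogonal projection onto $V$, and put $M=\mathrm{Id}-H$. We write $|\cdot|$ for the Euclidean norm, and $\Phi,\phi$ for the standard normal distribution function and density. The asymmetric Laplace density is $\psi_{\sigma,\tau}(z)=\tau(1-\tau)\sigma^{-1}\exp\{-\rho_\tau(z/\sigma)\}$.

The working model has three parts.

- For a spacing $w>0$, the levels are $\tau_j=\Phi(\{j-(K+1)/2\}w)$, $j=1,\dots,K$. We put $A=Kw/2$.
- The prior is flat in $(\beta,\gamma,\theta_1,\dots,\theta_K,\log\sigma)$.
- The likelihood is $\prod_{i=1}^n\prod_{j=1}^K\psi_{\sigma,\tau_j}(y_i-\theta_j-x_i\beta-W_i^T\gamma)^{1/K}$.

Denote the marginal posterior of $\beta$ by $\Pi_n$ and its mean by $\hat\beta$. For constants $k>2$, $B<\infty$ and $0<\kappa<1$, we use the following assumptions.

**(A)** $x=\bar x+Z$, where $\bar x\in V$ is fixed and $Z_1,\dots,Z_n$ are i.i.d. with mean 0, variance 1 and $E|Z_1|^k\le B$.

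**(B)** $W$ and $\varepsilon$ are fixed, $\dim V=p\le\kappa n$, and $\varepsilon\notin V$.

**(C)** $K=o(n)$, $A\to\infty$, $A\le\log n$ and $n^{1/2+1/k}w\to0$.

Unit variance in (A) is only a normalization. Random controls and errors that are independent of $Z$ are covered by conditioning. One example is a Bernoulli experiment with a constant treatment effect, where no linear model for the controls need hold because $\varepsilon$ is arbitrary. Another is any one coefficient of a nondegenerate Gaussian design independent of the errors. The choice $K=\lfloor n/\log n\rfloor$, $A=\sqrt{\log n}$ satisfies (C) for every $k>2$.

Limits are taken along arbitrary sequences satisfying (A) and (B). They are therefore uniform in $W$, $\varepsilon$ and the law of $Z_1$.

The benchmark is

$$\ell_n=\frac{|r|^2}{(n-p)^2},\qquad r=M\varepsilon .$$

The LS error equals $Z^Tr/|MZ|^2$. Moreover $|MZ|^2/(n-p)\to1$ in probability, since the diagonal terms obey the law of large numbers and the rest has variance at most $2(n-p)$. Thus $\ell_n$ is the variance of the leading term of the LS error. The squared LS standard error is also $\ell_n\{1+o_P(1)\}$.

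Finally, define the composite dispersion

$$D(e)=\frac wn\sum_{j=1}^K\min_{\theta}\sum_{i=1}^n\rho_{\tau_j}(e_i-\theta).$$

By (S1) below and Hölder's inequality, $D(e)\le C_\delta(n^{-1}\sum_i|e_i|^{1+\delta})^{1/(1+\delta)}$ for every $\delta>0$.

## 3. Fixed errors

### 3.1. Efficiency and coverage

**Theorem 1.** *Assume (A)–(C). The posterior is proper with probability tending to one. There are positive numbers $q_n,v_n$, depending only on $(W,\varepsilon,K,w)$, with the following properties.*

*(i) In probability,*

$$\|\Pi_n-\mathcal N(\hat\beta,v_n)\|_{TV}\to0\qquad\text{and}\qquad \operatorname{Var}_{\Pi_n}(\beta)/v_n\to1 .$$

*The Lévy distance between the law of $(\hat\beta-\beta_0)/\sqrt{v_n}$ and $\mathcal N(0,q_n/v_n)$ tends to zero.*

*(ii) $q_n\le\{1+o(1)\}v_n$ and $v_n^2\le\{1+o(1)\}q_n\ell_n$. In particular, $v_n\le\{1+o(1)\}\ell_n$.*

*(iii) $nv_n\le\{1+o(1)\}(1-\kappa)^{-5}D(\varepsilon)^2$.*

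*Consequently, the equal-tailed credible interval of any fixed level has asymptotic coverage at least that level. Its length is at most $1+o_P(1)$ times that of the LS interval of the same level.*

See Supplemental, Section S2.1, for the proof.

**Remark.** There is no condition on leverages, ties, outliers or the pattern of the errors. By (i)–(iii), the posterior contracts around $\beta_0$ at rate $n^{-1/2}$ whenever $n^{-1}\sum_i|\varepsilon_i|^{1+\delta}$ is bounded for some $\delta>0$.

### 3.2. The case of equality

Put $s_n^2=|r|^2/(n-p)$ and

$$G_n=\frac1n\sum_{i=1}^n\mathcal N(r_i/s_n,\,H_{ii}).$$

This is the distribution of the standardized residuals after the variance removed by the controls has been put back as normal noise. It has mean 0 and variance 1. Any fixed departure of $G_n$ from normality gives a strict gain.

**Theorem 2.** *Assume (C). For every $d>0$ there is $c<1$ such that, for all large $n$ and all $(W,\varepsilon)$ satisfying (B), we have $v_n\le c\,\ell_n$ whenever the Lévy distance from $G_n$ to $\mathcal N(0,1)$ is at least $d$.*

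See Supplemental, Section S2.2, for the proof.

## 4. Independent errors

### 4.1. The posterior

We now let the errors be random, so that $q_n,v_n,\ell_n$ are random too.

**Theorem 3.** *Assume (A) and (C), and let $W$ be any fixed sequence of matrices with $\dim V=p\le\kappa n$. Let the $\varepsilon_i$ be independent of $Z$ and i.i.d. from a fixed nondegenerate law $F$, with $E|\varepsilon_1|^{1+\delta}<\infty$ for some $\delta>0$. Then $\varepsilon\notin V$ with probability tending to one, so Theorem 1 applies conditionally on $\varepsilon$. Furthermore:*

*(i) If $F$ is normal, then $q_n/\ell_n\to1$ and $v_n/\ell_n\to1$ in probability.*

*(ii) If $F$ has finite variance and is not normal, there is $c<1$, not depending on the controls, such that $\Pr(v_n\le c\,\ell_n)\to1$.*

*(iii) If $F$ has infinite variance, then $nv_n=O_P(1)$ and $v_n/\ell_n\to0$ in probability.*

See Supplemental, Section S2.3, for the proof.

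### 4.2. The posterior mode

Consider (1) with any deterministic levels and nonnegative weights, which may depend on $n$. Its score function is

$$a_n(u)=\sum_j w_j\{1(\tau_j<u)-1+\tau_j\},\qquad 0<u<1.$$

Suppose that, after rescaling the weights, $a_n\to a\ne0$ in $L_2(0,1)$. Equal weights at equidistant levels with $K\to\infty$ give $a(u)=u-1/2$. The joint mode of the posterior in Section 2 has $a=\Phi^{-1}$. By *indicator controls* we mean the indicators of the first $p-1$ observations, with $p=\lfloor\kappa n\rfloor$.

**Theorem 4.** *Let the $x_i$ be i.i.d. standard normal. Let the errors be independent of $x$ and i.i.d., with a positive density $f$, finite variance $\sigma_0^2$ and finite Fisher information. Consider any solution of (1), with scores converging as above.*

*(i) Suppose the errors are normal. For every $a$ and every $\kappa\in(0,1)$, the asymptotic efficiency relative to LS is strictly below one either with no controls or with indicator controls.*

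*(ii) Let $a(u)=u-1/2$ or $a=\Phi^{-1}$, and use indicator controls. As $\kappa\uparrow1$, the asymptotic relative efficiency tends to that of median regression, $4\sigma_0^2f(F^{-1}(1/2))^2$. This equals $2/\pi<0.7$ for normal errors, and its infimum over $f$ is zero.*

See Supplemental, Section S2.4, for the proof.

## 5. Discussion

For a randomized covariate, the posterior of Section 2 satisfies the Chernoff–Savage bound for arbitrary controls with $p\le\kappa n$, and its intervals remain valid. The mode does not satisfy the bound. In Theorem 4, maximization lets the fitted observations occupy all the central ranks. Integration instead yields an exact degrees-of-freedom identity, Lemma S1(a), whatever the leverages are.

The results concern one coefficient at a time, and they use (A) in an essential way. They do not cover a covariate of interest whose conditional variance changes between observations, or the regime $p/n\to1$. They compare the posterior with LS and do not assert semiparametric efficiency. Nothing is proved here about the mixture likelihood of Huang and Chen (2015) and Arnroth and Jin (2025), which is not log-concave.

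## Supplemental

### S1. Auxiliary results

Assume (B) and (C). Let $F_e$ be the empirical distribution function of $e\in\mathbb R^n$, and put

$$L(e,\theta)=w\sum_{i,j}\rho_{\tau_j}(e_i-\theta_j),\qquad I_n(u)=w\sum_j\min\{\tau_j(1-u),(1-\tau_j)u\},\qquad I=\phi\circ\Phi^{-1}.$$

The function $I_n$ is concave. Its negative derivative $a_n$ is within $w/2$ of $\Phi^{-1}$ truncated at $\pm A$. Hence $a_n\to\Phi^{-1}$ in every $L_s$ with $s<\infty$, and $I_n\to I$ uniformly. Since $n^{-1}\sum_i\rho_\tau(e_i-\theta)=\tau\int_\theta^\infty(1-F_e)+(1-\tau)\int_{-\infty}^\theta F_e$, we have

$$D(e)=\frac1n\min_\theta L(e,\theta)=\int I_n(F_e(y))\,dy=\int_0^1a_nF_e^{-1}.\tag{S1}$$

Put $t=1/(Kw\sigma)$ and $b=t(\beta-\beta_0)$. Shift $(\gamma,\theta)$ to absorb $\alpha_0$, $\gamma_0$ and $(\beta-\beta_0)\bar x$, multiply them by $t$, and change the sign of $\gamma$. In the new variables the posterior density is proportional to

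$$t^m\exp\{-L(e-bZ,\theta)\},\qquad e=t\varepsilon+W\gamma,\quad m=n-p-K-1.\tag{S2}$$

Let $\mu$ be the probability law of $(t,\gamma,\theta)$, $t>0$, with density proportional to $t^m\exp\{-L(e,\theta)\}$. It exists because $L$ is positively homogeneous and, by (B), vanishes only at $(t,\gamma,\theta)=0$. It is log-concave and does not depend on $Z$. Write $\langle\cdot\rangle$ for expectation under $\mu$, and define

$$\xi=\nabla_eL,\qquad\eta=\nabla_\theta L,\qquad\bar\xi=\langle\xi\rangle,\qquad\bar\sigma=\langle1/t\rangle,$$

$$P=|\bar\xi|^2/n,\qquad U=\langle|\xi|^2\rangle/n,\qquad\Gamma=\langle|\eta|^2\rangle/n,\qquad J=\Gamma-U+P .$$

Almost everywhere, $\xi_i=w\sum_j\{\tau_j-1(e_i<\theta_j)\}$ and $\eta_j=nw\{F_e(\theta_j)-\tau_j\}$. Thus $|\xi_i|\le A$ and $|\eta_j|\le nw$.

Given $e$, the $\theta_j$ are independent with densities $g_{\tau_j}$, where $g_\tau(\theta)\propto\exp\{-w\sum_i\rho_\tau(e_i-\theta)\}$. Each $\log g_\tau$ is $nw$-Lipschitz, so $g_\tau\le nw/2$. Put

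$$d_i=w\sum_jg_{\tau_j}(e_i)\le Anw,\qquad T=\sum_id_i .$$

**Lemma S1.**

*(a) $\bar\xi\perp V$, $\ \bar\xi^T\varepsilon=m\bar\sigma$, $\ \bar\xi^T\langle e\rangle\ge m$, and $n\langle D(e)\rangle\le\langle L\rangle=n-1$.*

*(b) $\langle\eta_j\mid e\rangle=0$, $\ \langle\eta_j\theta_j\mid e\rangle=1$, and $\langle|\eta|^2\mid e\rangle=T$.*

*(c) $z^T\langle\xi\mid e\rangle\le nD(z)$ for all $z\in\mathbb R^n$. Moreover, $P\le U\le1+o(1)$, and $\langle\exp(C|\xi|^2/n)\rangle=O(1)$ for every fixed $C$.*

*Proof.* Part (b) is integration by parts in $\theta_j$. Its last identity uses that $\eta_j$ has distributional derivative $w\sum_i\delta_{e_i}$.

Integration by parts in $\gamma$ and $t$ gives $W^T\bar\xi=0$ and $\bar\xi^T\varepsilon=m\bar\sigma$. Also $\sum_i\xi_i=-\sum_j\eta_j$ has mean zero, so $\bar\xi\perp V$. Hence $\bar\xi^T\langle e\rangle=m\langle t\rangle\langle1/t\rangle\ge m$. By homogeneity, $L$ has a gamma law with shape $m+p+K=n-1$ and unit scale. This proves (a).

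Since $L$ is convex and positively homogeneous, $\xi^Tz+\eta^T\theta'\le L(z,\theta')$ for all $(z,\theta')$. Condition on $e$ and minimize over $\theta'$ to get the first claim in (c). Taking $z=\langle\xi\mid e\rangle$ and using (S1) gives $|\langle\xi\mid e\rangle|^2\le n\|a_n\|_2^2=n\{1+o(1)\}$.

Given $e$, the variable $\xi_i-\langle\xi_i\mid e\rangle$ is a sum of $K$ independent centered terms of range at most $w$. It is therefore sub-Gaussian with variance proxy $Kw^2/4\to0$. This gives the bound on $U$. Jensen's inequality over $i$ then gives the exponential bound. ∎

**Lemma S2.** *Under $\mu$, for every $z\in\mathbb R^n$,*

$$\operatorname{Var}(z^T\xi)\le Anw|z|^2,\qquad\operatorname{Var}(|\xi|^2/n)\le4A^3w,$$

$$\operatorname{Var}(T/n)\le4nw^2\Gamma,\qquad\operatorname{Var}(1/t)\le\bar\sigma^2/(m-1).$$

*Proof.* We use the variance inequality of Brascamp and Lieb (1976) in the following form. Suppose a density on an open convex set is proportional to $\exp(-\mathcal H)$, with $\mathcal H$ smooth and convex. If a smooth square-integrable $f$ satisfies $(\nabla f^Tz)^2\le\mathcal B\,z^T\nabla^2\mathcal H z$ at every point and for all $z$, then $\operatorname{Var}f\le E\mathcal B$. A singular Hessian is handled by adding a vanishing quadratic to $\mathcal H$.

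Convolve each $\rho_\tau$ with a smooth even density $k_\delta$ supported on $[-\delta,\delta]$, and put $c_{ij}=wk_\delta(e_i-\theta_j)$. With dots denoting a directional derivative, the Hessian form of $L-m\log t$ is

$$m\dot t^2/t^2+\sum_{i,j}c_{ij}(\dot e_i-\dot\theta_j)^2 .$$

If $\dot f=\sum_{i,j}c_{ij}f_{ij}(\dot e_i-\dot\theta_j)$, the Cauchy–Schwarz inequality therefore gives $\operatorname{Var}f\le\langle\sum_{i,j}c_{ij}f_{ij}^2\rangle$. For $f=z^T\xi$, $|\xi|^2$ and $|\eta|^2$, we may take $f_{ij}=z_i$, $2\xi_i$ and $-2\eta_j$, respectively.

The smoothed conditional densities are still bounded by $nw/2$, so $\langle\sum_jc_{ij}\rangle\le Anw$. Integration by parts gives $\langle\sum_{i,j}c_{ij}\rangle=\langle|\eta|^2\rangle$. The three variances are thus at most $Anw|z|^2$, $4A^3n^2w$ and $4(nw)^2\langle|\eta|^2\rangle$. The first term of the Hessian gives $\operatorname{Var}(1/t)\le\langle t^{-2}\rangle/m$.

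As $\delta\to0$, the smoothed loss converges uniformly and its bounded gradient converges almost everywhere, so these bounds pass to the limit. Finally, $\operatorname{Var}T\le\operatorname{Var}|\eta|^2$ by Lemma S1(b). ∎

Let $Q(\tau)$ be the mean of $g_\tau$. It is a smoothed quantile function of $e$.

**Lemma S3.** *For every $e$,*

$$\left(\int_{\Phi(-A)}^{\Phi(A)}\frac{du}{I(u)Q'(u)}\right)^{1/2}\le(T/n)^{1/2}+C(Anw^3)^{1/2}.\tag{S3}$$

*For fixed $\delta>0$, all large $n$ and every $e$,*

$$\int_\delta^{1-\delta}|Q-F_e^{-1}|\le C_\delta(nw)^{-1/2}\{1+D(e)\}.\tag{S4}$$

*Proof.* The $g_\tau$ form an exponential family with natural parameter $nw\tau$. Hence $Q'=nw\operatorname{Var}_{g_\tau}\theta$, and $Q''$ is $(nw)^2$ times the third central moment. For a log-concave density, that moment is bounded in absolute value by a universal multiple of the variance to the power $3/2$. This is the self-concordance property used by Bubeck and Eldan (2015). It follows that $(Q')^{-1/2}$ is $C\sqrt{nw}$-Lipschitz.

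By Lemma S1(b) and Cauchy–Schwarz, $\langle\eta_j^2\mid e\rangle\ge1/\operatorname{Var}(\theta_j\mid e)$. Therefore $T/n\ge w\sum_j1/Q'(\tau_j)$. On the interval of length $w$ centered at $\Phi^{-1}(\tau_j)$, the function $Q'(\Phi(\cdot))^{-1/2}$ differs from $Q'(\tau_j)^{-1/2}$ by at most $C(nw^3)^{1/2}$. These intervals partition $[-A,A]$. Minkowski's inequality and a change of variable give (S3).

Put $\zeta=(nw)^{-1/2}$, which tends to zero by (C). To the right of $F_e^{-1}(\tau+\zeta)$, the slope of $-\log g_\tau$ is at least $nw\zeta$. The mean of $\{\theta-F_e^{-1}(\tau+\zeta)\}_+$ is thus at most $1/(nw\zeta)=\zeta$. The same argument on the left gives

$$|Q(\tau)-F_e^{-1}(\tau)|\le\zeta+F_e^{-1}(\tau+\zeta)-F_e^{-1}(\tau-\zeta).$$

For $\zeta\le\delta/2$, the integral over $[\delta,1-\delta]$ is at most $\zeta+2\zeta\{F_e^{-1}(1-\delta/2)-F_e^{-1}(\delta/2)\}$. By (S1), the expression in braces is at most $D(e)/I_n(\delta/2)$. ∎

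By (C), the last term of (S3) tends to zero. Suppose that nonrandom functions $\chi_n$ are uniformly Lipschitz and supported in a fixed compact subset of $(0,1)$. Integration by parts, (S4) and $\langle D(e)\rangle\le1$ give

$$\left\langle\int_0^1\chi_nQ'\right\rangle=\left\langle\int\chi_n(F_e(y))\,dy\right\rangle+o(1).\tag{S5}$$

**Lemma S4.** *We have $\Gamma\ge1-o(1)$, $\ J\ge P-o(1)$ and $J\ge(1-\kappa)^3-o(1)$. In particular, $\Gamma=O(J)$.*

*Proof.* Put $\Xi(u)=\int_u^1F_{\bar\xi}^{-1}$. This function is concave, vanishes at 0 and 1, and is linear between multiples of $1/n$. Lemma S1(c), applied to indicator vectors, gives $\Xi\le I_n$ at those points. By concavity of $I_n$, we have $0\le\Xi\le I_n$ everywhere. The rearrangement inequality and Cauchy–Schwarz give

$$\int\Xi(F_e(y))\,dy=\int_0^1F_{\bar\xi}^{-1}F_e^{-1}\ge\frac{\bar\xi^Te}n,\qquad\int_0^1\frac\Xi I=\int_0^1F_{\bar\xi}^{-1}\Phi^{-1}\le\sqrt P .$$

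Fix $\alpha\ge1$ and put $\chi_n=\Xi+\alpha^2(I_n-\Xi)$. By Lemma S1(a),

$$\left\langle\int\chi_n(F_e(y))\,dy\right\rangle\le\alpha^2-(\alpha^2-1)\frac mn\le1-\kappa+\alpha^2\kappa+o(1).$$

Concavity of the square root gives $(\chi_n/I_n)^{1/2}\ge\alpha-(\alpha-1)\Xi/I_n$. Both sides are bounded, and $I_n/I\to1$ locally uniformly on $(0,1)$. Therefore

$$\int_0^1(\chi_n/I)^{1/2}\ge\alpha-(\alpha-1)\sqrt P-o(1).$$

For fixed $\delta>0$, the functions $(\chi_n-\delta)_+$ satisfy the conditions for (S5). Indeed $\chi_n\le\alpha^2I_n$, and uniformly bounded concave functions are uniformly Lipschitz on compact subsets of $(0,1)$. Cauchy–Schwarz under $\mu\otimes du$, together with (S3) and (S5), yields

$$\int_0^1(\chi_n/I)^{1/2}-\sqrt\delta\int_0^1I^{-1/2}\le\int_0^1\{(\chi_n-\delta)_+/I\}^{1/2}\le\{\sqrt\Gamma+o(1)\}\{1-\kappa+\alpha^2\kappa+o(1)\}^{1/2}.$$

Here $\int_0^1I^{-1/2}<\infty$. Pass to any subsequence on which $\sqrt P\to\omega\in[0,1]$. Letting $\delta\to0$ and optimizing over $\alpha$, we obtain

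$$\liminf\Gamma\ge\sup_{\alpha\ge1}\frac{\{\omega+\alpha(1-\omega)\}^2}{1-\kappa+\alpha^2\kappa}=1+\frac{(1-\kappa-\omega)_+^2}{\kappa(1-\kappa)} .$$

Since $U\le1+o(1)$, the first two claims follow. Moreover,

$$\liminf J\ge\omega^2+\frac{(1-\kappa-\omega)_+^2}{\kappa(1-\kappa)}\ge\frac{(1-\kappa)^2}{1+\kappa(1-\kappa)}\ge(1-\kappa)^3 .$$

Finally, $\Gamma\le J+1+o(1)$. ∎

### S2. Proofs of the theorems

#### S2.1. Proof of Theorem 1

Define

$$v_n=\frac{\bar\sigma^2}{nJ},\qquad q_n=\frac PJ\,v_n,\qquad S=\frac{Z^T\bar\xi}{\sqrt{nJ}} .$$

*Step 1: the inequalities.* Lemma S4 gives $P/J\le1+o(1)$. By Lemma S1(a), $m\bar\sigma=\bar\xi^Tr$. Hence $P>0$ and

$$\frac{v_n^2}{q_n}=\frac{\bar\sigma^2}{|\bar\xi|^2}=\frac{|r|^2}{m^2}\cos^2\angle(\bar\xi,r).\tag{S6}$$

Since $m/(n-p)\to1$, this proves (ii). Lemma S1(c) gives $m\bar\sigma\le nD(\varepsilon)$, and with Lemma S4 this proves (iii).

*Step 2: truncation.* Choose $\Delta_n$ with $n^{1/k}=o(\Delta_n)$ and $\sqrt n\,w\Delta_n\to0$. Then also $A\Delta_n/\sqrt n\to0$ and $Aw\Delta_n^2\to0$. With probability tending to one, no $|Z_i|$ exceeds $\Delta_n/4$. Truncate at that level and standardize. The centering is absorbed by $V$, and the scale factor tends to one. We may therefore assume $|Z_i|\le\Delta_n$.

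By (S2), the posterior density of $h=\sqrt{nJ}\,b$ is proportional to

$$\Lambda(h)=\langle\exp(bZ^T\xi-R)\rangle,$$

where $R=\sum_jR_j$ and

$$R_j=w\sum_i|e_i-bZ_i-\theta_j|\,1(\theta_j\text{ lies between }e_i\text{ and }e_i-bZ_i).$$

In Steps 3 and 4 we fix $h$, so that $b=O(n^{-1/2})$. We work under the product of $\mu$ and the law of $Z$.

*Step 3: the remainder.* We have $0\le R_j\le nw|b|\Delta_n\to0$. The same quantity bounds the variation of $\log g_{\tau_j}$ between $e_i$ and $e_i-bZ_i$. Hence

$$E(R\mid e,Z)=\{1+o(1)\}\frac{b^2}2\sum_id_iZ_i^2,\qquad\operatorname{Var}(R\mid e,Z)\le o(1)E(R\mid e,Z).$$

Given $e$, the sum $b^2\sum_id_iZ_i^2$ has mean $b^2T$ and variance at most $\Delta_n^2(b^2Anw)b^2T=o(1)b^2T$. By Lemmas S2 and S4, $b^2T$ has bounded mean $h^2\Gamma/J$ and variance $O(nw^2)=o(1)$. Therefore

$$R=h^2\Gamma/(2J)+o_P(1).\tag{S7}$$

*Step 4: the linear term.* Uniformly over $z$ with $\max_i|z_i|\le4A$,

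$$\log E\exp(bZ^Tz)=\{1+o(1)\}b^2|z|^2/2,\tag{S8}$$

because $|b|A\Delta_n\to0$. Lemma S1(c) then gives

$$E\langle\exp(2bZ^T\xi)\rangle=O(1),\tag{S9}$$

uniformly for bounded $h$. Since $R\ge0$, (S7), (S9) and Cauchy–Schwarz imply

$$\Lambda(h)=\exp\{hS-h^2\Gamma/(2J)\}\,Y+o_P(1),\qquad Y=\langle\exp(bZ^T\tilde\xi)\rangle,\quad\tilde\xi=\xi-\bar\xi .$$

By Lemma S2, $|\tilde\xi|^2/n=U-P+o_P(1)$. For an independent copy $\tilde\xi'$, the same lemma gives

$$n^{-2}\langle(\tilde\xi^T\tilde\xi')^2\rangle=n^{-2}\operatorname{tr}\{(\operatorname{Cov}\xi)^2\}\le AwU\to0 .$$

Apply (S8) to $\tilde\xi$ and to $\tilde\xi+\tilde\xi'$. Lemma S1(c) supplies uniform integrability, so

$$EY=\exp\{h^2(U-P)/(2J)\}+o(1),\qquad EY^2=\exp\{h^2(U-P)/J\}+o(1).$$

Thus $\operatorname{Var}Y\to0$. Since $J=\Gamma-U+P$ and $\operatorname{Var}S=P/J=O(1)$, we conclude that

$$\log\Lambda(h)=hS-h^2/2+o_P(1).\tag{S10}$$

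*Step 5: the posterior.* Marginals of log-concave functions are log-concave, so $\log\Lambda$ is concave. By the convexity lemma (Pollard 1991), (S10) holds uniformly on compact sets. Concavity then gives exponential bounds on the tails. Hence the posterior is proper with probability tending to one, and the posterior of $h-S$ tends to $\mathcal N(0,1)$ in total variation, in probability.

By Lemma S2, $t\bar\sigma\to1$ under $\mu$. By (S9) and Cauchy–Schwarz, for fixed $C,\delta>0$,

$$E\int_{-C}^C\left\langle1(|t\bar\sigma-1|>\delta)\exp(bZ^T\xi-R)\right\rangle dh\to0 .$$

So $t\bar\sigma\to1$ under the posterior as well. Since $(\beta-\beta_0)/\sqrt{v_n}=h/(t\bar\sigma)$, the posterior of $(\beta-\beta_0)/\sqrt{v_n}-S$ converges weakly to $\mathcal N(0,1)$ in probability. Call its density $f_n$. By passing to subsequences, we may assume that the convergence is almost sure.

To strengthen it, we use the following result (Borell 1975; Brascamp and Lieb 1976). If $G>0$ is convex on $\mathbb R^{1+d}$, $n>d$ and $G^{-n}$ is integrable, then $\{\int G(\cdot,z)^{-n}dz\}^{-1/(n-d)}$ is convex. Integrating $\sigma$ out of the original posterior leaves the criterion (1) to the power $-n$. Thus $f_n^{-1/(m+2)}$ is convex.

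In particular, $f_n$ is unimodal. Weak convergence therefore implies $f_n(z)\to\phi(z)$ for $z\ne0$, and Scheffé's lemma gives convergence in total variation. Eventually $\log\{f_n(1)/f_n(2)\}\ge1$, so convexity gives, for $z\ge2$,

$$f_n(z)\le f_n(1)\left(1+\frac{z-1}{m+2}\right)^{-(m+2)}\le f_n(1)\left(1+\frac{z-1}4\right)^{-4}.$$

The left tail is bounded in the same way, so the first two moments converge. Hence $\hat\beta=\beta_0+\sqrt{v_n}\{S+o_P(1)\}$, and the posterior variance is $v_n\{1+o_P(1)\}$.

Finally, $S$ has variance $q_n/v_n$, and its independent summands are $O(A\Delta_n/\sqrt n)=o(1)$. Lindeberg's theorem completes (i). The claims about intervals follow from (i) and (ii). ∎

#### S2.2. Proof of Theorem 2

By Theorem 1(ii), it suffices to show that $v_n/\ell_n\to1$ along a sequence implies $G_n\Rightarrow\mathcal N(0,1)$.

Along such a sequence, (S6) forces $P/J\to1$ and $\cos\angle(\bar\xi,r)\to1$. Thus $\Gamma-U=J-P\to0$. Lemmas S1 and S4 then give $\Gamma\to1$ and $U\to1$. By shifting $\theta$, we may center $\varepsilon$ and the columns of $W$, so that $\sum_ie_i=0$. Let $H_0=H-\mathbf 1\mathbf 1^T/n$ be the projection onto the columns of $W$.

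*Step 1: $F_e$ is nearly normal.* Fix $\delta>0$. Use (S3), and use (S5) with $I_n$ times a cutoff function. This gives

$$\left\langle\int_\delta^{1-\delta}\frac1{IQ'}\right\rangle\le1+o(1),\qquad\left\langle\int_\delta^{1-\delta}IQ'\right\rangle\le1+o(1).$$

Adding them gives $\langle\int_\delta^{1-\delta}(IQ'-1)^2/(IQ')\rangle\le4\delta+o(1)$. Since $\delta$ is arbitrary, Cauchy–Schwarz shows that $\langle\int|IQ'-1|\rangle\to0$ over every compact subinterval of $(0,1)$. Now $(\Phi^{-1})'=1/I$. By (S4), the empirical distribution of $e-\operatorname{med}(e)$ therefore tends to $\Phi$ in $\mu$-probability.

Write $e-\operatorname{med}(e)=e'+e''$, where $e'$ is obtained by clipping the coordinates at $\pm C$. By (S1), $D(e)=D(e')+D(e'')$ and $\langle D(e')\rangle\to\int_{-C}^C\phi$. Hence $\limsup\langle D(e'')\rangle\le2\Phi(-C)$.

The vector $e''$ has median zero, and $I_n(u)\ge2I_n(1/2)\min(u,1-u)$. So $n^{-1}\sum_i|e_i''|$ is at most a constant times $D(e'')$. The average of $e'$ tends to zero, and the average of $e$ is zero. It follows that $\operatorname{med}(e)\to0$ in probability.

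We may therefore repeat the decomposition without subtracting the median. Letting $C=C_n\to\infty$ slowly, we get $e=e'+e''$ with

$$\langle D(e'')\rangle\to0,\qquad\langle|e'|^2\rangle/n\to1,\qquad n^{-1}\sum_i\mu(|e_i|\ge C_n)\to0 .$$

*Step 2: the score is nearly linear.* By homogeneity and Lemma S1, $\langle\xi^Te\rangle=\langle L\rangle-K=n-o(n)$. Lemma S1(c) gives $\langle\xi^Te''\rangle\le n\langle D(e'')\rangle=o(n)$. Since $U\to1$, expanding the square gives $\langle|\xi-e'|^2\rangle=o(n)$. Using Lemma S1 again,

$$nP=\bar\xi^T\langle e'\rangle+o(n)\ge\bar\xi^T\langle e\rangle-o(n)\ge n-p-o(n).$$

For bounded Lipschitz $f$, integration by parts along the $i$th column of $H_0$ gives

$$\langle(H_0\xi)_if(e_i)\rangle=(H_0)_{ii}\langle f'(e_i)\rangle.\tag{S11}$$

Take $f$ to be the clipping function and sum over $i$. This gives $\langle\xi^TH_0e'\rangle=p+o(n)$, and hence $\langle|H_0\xi|^2\rangle=p+o(n)$. Since $H_0\bar\xi=0$,

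$$0\le\langle|\xi-\bar\xi-H_0\xi|^2\rangle=n(U-P)-p+o(n)\le o(n).$$

Thus $|\bar\xi|^2=n-p+o(n)$. Recalling that $\cos\angle(\bar\xi,r)\to1$, we obtain

$$|\bar\xi-r/s_n|^2=o(n),\qquad\langle|e'-\bar\xi-H_0\xi|^2\rangle=o(n).\tag{S12}$$

*Step 3: identification.* Let $\varphi_i(\lambda)=\langle\exp(\mathrm i\lambda e_i')\rangle$. By (S11) and (S12),

$$\varphi_i'(\lambda)=(\mathrm i\bar\xi_i-\lambda H_{ii})\varphi_i(\lambda)+\mathcal E_i(\lambda),$$

where $n^{-1}\sum_i\sup_{|\lambda|\le\lambda_0}|\mathcal E_i(\lambda)|\to0$ for each $\lambda_0$. Solving these equations with $\varphi_i(0)=1$, and using (S12) once more, gives

$$\frac1n\sum_i\left|\varphi_i(\lambda)-\exp(\mathrm i\lambda r_i/s_n-\lambda^2H_{ii}/2)\right|\to0 .$$

By Step 1, $n^{-1}\sum_i\varphi_i(\lambda)\to\exp(-\lambda^2/2)$. The characteristic function of $G_n$ therefore has the same limit. ∎

#### S2.3. Proof of Theorem 3

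If $F$ has finite variance, standardize it. As in Section 2, $s_n^2\to1$ in probability, so $\Pr(\varepsilon\in V)\to0$.

*Part (i).* The posterior mean is regression equivariant. Its difference from the LS estimator is thus a function of $x$ and the LS residuals. Under normal errors, this difference is independent of the LS estimator given $x$. Shifting a centered normal law cannot increase the probability of a symmetric interval, so

$$\Pr\{|\hat\beta-\beta_0|\le(n-p)^{-1/2}\}\le2\Phi(1)-1+o(1).$$

By Theorem 1 and $(n-p)\ell_n\to1$, the left side equals $E\{2\Phi(\sqrt{\ell_n/q_n})-1\}+o(1)$. Since $\ell_n/q_n\ge1-o(1)$, we must have $q_n/\ell_n\to1$ in probability. Theorem 1(ii) gives the claim for $v_n$.

*Part (ii).* Let $N$ be an independent standard normal variable. Put $X_i=\sum_jM_{ij}\varepsilon_j+\sqrt{H_{ii}}\,N$, which has mean 0 and variance 1. Let $\bar G_n$ be the average of the laws of the $X_i$.

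We first compare $G_n$ with $\bar G_n$. The function

$$f(\varepsilon)=n^{-1}\sum_i\exp\{\mathrm i\lambda(M\varepsilon)_i-\lambda^2H_{ii}/2\}$$

satisfies $|\nabla f|^2\le\lambda^2/n$ and $|\partial_j^2f|\le\lambda^2/n$. For bounded errors, Taylor's formula and the Efron–Stein inequality give $\operatorname{Var}f=O(1/n)$. Truncation and the gradient bound give $f-Ef\to0$ in probability in general. Since $s_n\to1$, the Lévy distance between $G_n$ and $\bar G_n$ tends to zero in probability.

By Theorem 2, it remains to show that $\bar G_n\Rightarrow\mathcal N(0,1)$, along any subsequence of any designs, forces $F$ to be normal.

At least $(1-\kappa)n/2$ indices have $M_{ii}\ge(1-\kappa)/2$. For each of them, $X_i-M_{ii}\varepsilon_i$ is centered, has variance at most one and is independent of $\varepsilon_i$. Hence

$$\Pr\{|X_i|\ge(1-\kappa)z/2-2\}\ge\tfrac34\Pr(|\varepsilon_1|\ge z).$$

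Averaging and passing to the limit shows that $F$ is sub-Gaussian. Let $c_l$ denote its cumulants. For $l\ge3$, the $l$th cumulant of $X_i$ is $c_lS_{l,i}$, where $S_{l,i}=\sum_jM_{ij}^l\in[-1,1]$. Every moment of $\bar G_n$ is therefore bounded, and so converges to the corresponding normal moment.

We claim that, for every $l\ge3$,

$$c_l\,n^{-1}\sum_iS_{l,i}\to0\qquad\text{and}\qquad c_l^2\,n^{-1}\sum_iS_{l,i}^2\to0 .$$

Suppose this holds for the orders $3,\dots,l-1$. The moment–cumulant formula and convergence of the $l$th moment give the first limit. By Schur's theorem, the entrywise power $M^{\circ l}$ is positive semidefinite with operator norm at most one. Hence

$$\sum_iS_{l,i}^2=|M^{\circ l}\mathbf 1|^2\le\mathbf 1^TM^{\circ l}\mathbf 1=\sum_iS_{l,i},$$

which gives the second limit and completes the induction.

For even $l$, we have $n^{-1}\sum_iS_{l,i}\ge n^{-1}\sum_iM_{ii}^l\ge(1-\kappa)^l$. Thus $c_l=0$ for all even $l\ge4$. It follows that $\varepsilon_1-\varepsilon_2$ is normal. By Cramér's decomposition theorem, $F$ is normal.

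*Part (iii).* Fix a large $C$. Condition on the set $\mathcal L=\{i:|\varepsilon_i|>C\}$ and on the errors indexed by it. The remaining errors are i.i.d. and bounded, with a variance $\sigma_C^2$ that tends to infinity with $C$.

Let $\bar r$ be the conditional mean of $r$. Then $|r|^2$ has conditional mean at least $|\bar r|^2+\sigma_C^2(n-p-\#\mathcal L)$ and conditional variance $O(|\bar r|^2+n)$. With probability tending to one, $\#\mathcal L\le(1-\kappa)n/2$, and so $|r|^2\ge\sigma_C^2(1-\kappa)n/4$. Thus $n\ell_n\to\infty$ in probability, and $\Pr(\varepsilon\in V)\to0$. Theorem 1(iii) gives $nv_n=O_P(1)$. ∎

#### S2.4. Proof of Theorem 4

Formula (S1) holds for general weights, with the concave function $I_n(u)=\int_u^1a_n$. Use indicator controls and put $\kappa_n=(p-1)/n$. The first $p-1$ residuals, say $z$, can be chosen freely. Let $e$ consist of the other $N=n-p+1$ residuals. After minimizing over the intercepts, the criterion is proportional to

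$$\int I_n\{(1-\kappa_n)F_e(y)+\kappa_nF_z(y)\}\,dy .$$

By concavity, the integrand is at least $I_n^*(F_e(y))$, where

$$I_n^*(u)=\min\left[I_n\{(1-\kappa_n)u\},\ I_n\{(1-\kappa_n)u+\kappa_n\}\right].$$

The second term minus the first is nonincreasing in $u$. The lower bound is therefore attained by putting all coordinates of $z$ at the point where the minimum switches. So (1) is a rank regression on $N$ observations, whose scores are the averages of $-(I_n^*)'$ over the intervals $((i-1)/N,i/N)$.

If $a$ is a positive multiple of $u-1/2$ or $\Phi^{-1}$, the switching level tends to $1/2$. After division by $1-\kappa_n$, the scores converge in $L_2$ to

$$a^*(u)=a\{(1-\kappa)u+\kappa1(u>1/2)\}.$$

With no controls, the same conclusion holds for every $a$, with $a^*=a$.

Put $\varphi_f=-(f'/f)\circ F^{-1}$, and let $a_N^*(i)$ denote the rescaled scores. Let $R_i(h)$ be the ranks of $\varepsilon_i-hx_i/\sqrt N$ among the $N$ observations. We use Hájek's theorem on linear rank statistics under contiguous shifts (Hájek and Šidák 1967, Section VI.2.4). It requires finite Fisher information, $L_2$-convergent scores and negligible individual regression constants, all of which hold conditionally on $x$. It gives

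$$N^{-1/2}\sum_ix_i\,a_N^*(R_i(h))\Rightarrow\mathcal N\left(-h\int a^*\varphi_f,\ \int(a^*)^2\right).$$

Here $\int a^*\varphi_f=\int f(F^{-1})\,da^*>0$. The statistic is a positive multiple of the negative derivative of the convex criterion. Inverting it shows that every minimizer is asymptotically normal, with efficiency relative to LS equal to

$$\sigma_0^2\left(\int a^*\varphi_f\right)^2\Big/\int(a^*)^2 .$$

For normal errors, this is the squared correlation of $a^*$ and $\Phi^{-1}$. If $a$ is not a multiple of $\Phi^{-1}$, it is below one with no controls. Otherwise it is below one with indicator controls, because $a^*$ jumps at $1/2$. This proves (i).

For both scores in (ii), $a^*/a\{(1+\kappa)/2\}\to\operatorname{sign}(u-1/2)$ in $L_2$ as $\kappa\uparrow1$. For $\Phi^{-1}$, this holds because the overshoot of a normal variable above a high threshold is bounded in $L_2$. Since $\int\operatorname{sign}(u-1/2)\varphi_f(u)\,du=2f(F^{-1}(1/2))$, the stated limit follows. It tends to zero for an equal mixture of $\mathcal N(-c,1)$ and $\mathcal N(c,1)$ as $c\to\infty$. ∎
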